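# Limits to sharpening the Karush-John conditions by reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Karush-John conditions of Neumaier & Schichl, only the nonconcave constraints need a constraint qualification. We study how far their number can be lowered, with the qualification holding everywhere, by compact reformulations that keep the original variables and add arbitrarily many new variables and concave constraints. Suppose that a compact feasible set is given by $e$ equations and any number of inequalities, satisfies the Mangasarian-Fromovitz condition, and is not contained in finitely many hyperplanes. Then the minimum is $e$ or $e+1$. In contrast, for a set in $\mathbb R^n$ given by bounds and one polynomial inequality, and degenerate at a single point, the minimum can be $n-1$.

## 1 Introduction

A point at which the Karush-John conditions hold with a zero factor in front of the objective gradient passes the optimality test whatever the objective is. A global solver cannot use the test to discard such a point. Neumaier & Schichl [12] (see also [13]) removed many of these points by showing that the multipliers of concave constraints may be left out of the nontriviality condition. This extends the reverse convex constraint qualification of Arrow et al. [1], and they point out its advantage when few nonconcave constraints are present.

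How many are present depends on how the problem is written. If a bounded problem has twice continuously differentiable data, one may introduce a variable $t=|x|^2$, split each equation into two inequalities, and add a large multiple of $|x|^2-t$ to every inequality. This familiar device from d.c. optimization (cf. Tuy [15]) leaves one nonconcave constraint. But if there were equations to split, every feasible point now passes the test. The question is how far the number can be lowered without destroying the test.

The closest earlier obstruction known to us is due to Hillestad & Jacobsen [7]: a compact set defined by concave constraints alone has a polytope as its convex hull. This can show that one nonconcave constraint is needed, but not that two are. Lower bounds for formulations with additional variables, such as those of Yannakakis [16] and Lubin et al. [8], concern the size or existence of a description. Here a description with one nonconcave constraint exists, and the obstruction must come from its multipliers.

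We prove that, in any formulation of a $k$-dimensional set with $r$ nonconcave constraints, the points satisfying the constraint qualification of [12] project into finitely many affine subspaces of dimension at most $k+r$ (Section 3). For compact sets that satisfy the Mangasarian-Fromovitz condition and are not contained in finitely many hyperplanes, the resulting lower bound is attained up to one constraint. Under stronger regularity assumptions, a Hessian test decides whether the extra constraint is needed, apart from borderline cases (Section 4). Finally, we show that repairing one degenerate point in a compact formulation can raise the number of nonconcave constraints from $1$ to $n-1$ (Section 5).

## 2 Known results

Let $U\subseteq\mathbb R^N$ be open and convex. We consider programs

$$\min f(\xi)\quad\text{s.t.}\quad C(\xi)\ge0,\quad F(\xi)=0, \tag{1}$$

where $f:U\to\mathbb R$, $C:U\to\mathbb R^m$ and $F:U\to\mathbb R^r$ are continuously differentiable and the components of $C$ are convex. The constraints $C_i\ge0$ are called *concave*. A linear equation counts as two concave constraints. A nonconcave inequality becomes one equation with a nonnegative slack variable.

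The feasible set of (1) is denoted by $Z$. Derivatives of scalar functions are row vectors. A vector $y$ is *admissible* at $\xi\in Z$ if $y\ge0$ and $y^TC(\xi)=0$.

**2.1 Theorem. (Neumaier & Schichl [12, Theorem 3.1])**
*At a local solution $\xi$ of (1) there are $\kappa\ge0$, an admissible $y$, and $z\in\mathbb R^r$ with*

$$\kappa f'(\xi)=y^TC'(\xi)+z^TF'(\xi),\qquad(\kappa,z)\ne0. \tag{2}$$

We call $\xi\in Z$ *normal* if it satisfies the constraint qualification of [12, Corollary 3.2],

$$y^TC'(\xi)+z^TF'(\xi)=0,\quad y\text{ admissible}\quad\Longrightarrow\quad z=0, \tag{3}$$

and *abnormal* otherwise. An abnormal point satisfies (2) for every $f$.

In fact, no necessary optimality condition that sees $F$ only through $F(\xi)$ and $F'(\xi)$ can reject an abnormal point. If $(y,z)$ violates (3), the function

$$\tilde F(\eta)=F(\eta)-\frac{z}{|z|^2}\Big(y^TC(\eta)+z^TF(\eta)+|\eta-\xi|^2\Big)$$

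has the same value and derivative at $\xi$ as $F$. Since $y^TC+z^T\tilde F=-|\eta-\xi|^2$, the modified program has $\xi$ as its only feasible point. Our lower bounds therefore apply to all such conditions. They do not apply to conditions that also use values of $F$ at nearby points, such as those of Bertsekas & Ozdaglar [3].

Convexity enters the lower bounds only through two implications, valid whenever $C_i(\xi)=0$:

$$C_i'(\xi)(\eta-\xi)\ge0\ \Longrightarrow\ C_i(\eta)\ge0, \tag{4}$$

$$C_i(\eta)\le0\ \Longrightarrow\ C_i'(\xi)(\eta-\xi)\le0. \tag{5}$$

These also hold for pseudoconvex $C_i$ [9, Chapter 9], and hence so do the lower bounds.

Besides the Lemma of Farkas we need the following transposition theorem; see [9, Chapter 2]. A family of vectors has a *positive dependence* if some linear combination with all coefficients positive vanishes.

**2.2 Theorem. (Tucker)**
*Let $a_i$ ($i\in K$) be finitely many row vectors, and let $K_0$ be the largest subset of $K$, possibly empty, on which they have a positive dependence. Then there is a vector $d$ with $a_id=0$ for $i\in K_0$ and $a_id\ge1$ for $i\in K\setminus K_0$.*

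The last tool is needed only for data whose gradients are not Lipschitz continuous.

**2.3 Theorem. (Assouad, Whitney)**
*For each compact box $B\subset\mathbb R^n$ there is a continuous map $\sigma$ from $B$ into some $\mathbb R^l$ with the following property. Every Lipschitz function $R:B\to\mathbb R$ can be written as $R=a\circ\sigma$, where $a:\mathbb R^l\to\mathbb R$ has a Lipschitz gradient that vanishes on $\sigma(B)$.*

Indeed, Assouad [2] gives a continuous $\sigma$ with $|\sigma(x)-\sigma(\tilde x)|^2\ge|x-\tilde x|$. Thus $a=R\circ\sigma^{-1}$ satisfies $|a(v)-a(\tilde v)|\le\mathrm{const}\,|v-\tilde v|^2$ on the compact set $\sigma(B)$. This is the hypothesis of Whitney's extension theorem [14, Chapter VI, Theorem 4] for an extension with Lipschitz gradient and prescribed derivative zero. The combination of the two theorems is due to Hajłasz [6].

## 3 A lower bound for the number of nonconcave constraints

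Write $\xi=(x,w)$ with $x\in\mathbb R^n$, and let $\pi(x,w)=x$. A *formulation* of a nonempty set $S\subseteq\mathbb R^n$ is a constraint system as in (1) with $\pi(Z)=S$. Thus the original variables are kept, while $N$ and $m$ are unrestricted. The formulation is *qualified* if $Z$ is compact and all its points are normal. We define

$$\rho(S)=\text{the least number }r\text{ of equations in a qualified formulation of }S,$$

with $\rho(S)=\infty$ if there is none. By $\dim S$ we mean the largest dimension of a $C^1$ submanifold contained in $S$. We call $S$ *twisted* if it is not contained in finitely many affine hyperplanes.

**3.1 Theorem. (Location of the normal points)**
*In any formulation of $S$ with $m$ concave constraints and $r$ equations, the normal points project into a union of at most $2^m$ affine subspaces, each of dimension at most $\dim S+r$. In particular, if $S$ is twisted then*

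$$\rho(S)\ge n-\dim S .$$

The first assertion needs no compactness. It rests on the fact that concave constraints can force the feasible directions into a proper subspace only along finitely many fixed affine subspaces.

For $\xi\in Z$, let $J=J(\xi)$ index the active components of $C$. Let $I=I(\xi)$ be the largest subset of $J$ on which the gradients $C_i'(\xi)$ have a positive dependence. Put

$$L_\xi=\ker C_I'(\xi),\qquad \Lambda_\xi=\xi+L_\xi,\qquad T_\xi=L_\xi\cap\ker F'(\xi),$$

$$P_\xi=\{p\mid C_J'(\xi)p\ge0\},\qquad P_\xi^\circ=\{p\in L_\xi\mid C_{J\setminus I}'(\xi)p>0\}.$$

The positive dependence gives $P_\xi\subseteq L_\xi$. The set $P_\xi^\circ$ is open in $L_\xi$, and it is nonempty by Theorem 2.2.

Part (i) of the next lemma is a relative of Mangasarian's observation [10] that the objective gradient is constant on the solution set of a convex program.

**3.2 Lemma.** *Let $\xi\in Z$.*

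*(i) Suppose that the $C_i'(\xi)$ have a positive dependence on $K\subseteq J(\xi)$, and that $C_K(\eta)=0$. Then $C_K'(\xi)(\eta-\xi)=0$, and $C_i'(\eta)$ is a positive multiple of $C_i'(\xi)$ for each $i\in K$.*

*(ii) The affine subspace $\Lambda_\xi$ is determined by the set $I(\xi)$. Moreover, $I(\eta)\subseteq I(\xi)$ for all $\eta\in Z$ near $\xi$.*

*(iii) If $\xi_\nu\to\xi$ in $Z$ and $y_\nu^TC'(\xi_\nu)\to v$ with $y_\nu$ admissible at $\xi_\nu$, then $v=y^TC'(\xi)$ with $y$ admissible at $\xi$.*

*Proof.* (i) Put $a_i=C_i'(\xi)$. By (5), $a_i(\eta-\xi)\le0$ for $i\in K$, and the positive dependence forces equality.

If $a_i=0$, then $C_i\ge0$ on $U$ by (4), so $C_i'(\eta)=0$. If $a_i\ne0$, then $C_i$ takes negative values, so $C_i'(\eta)\ne0$ by (4) applied at $\eta$. Whenever $C_i'(\eta)d<0$, we have $C_i(\eta+td)<0$ for small $t>0$, and (5) gives $a_id\le0$. Hence the two nonzero gradients are positive multiples of each other.

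(ii) If $I(\eta)=I(\xi)$, then (i) gives $\eta\in\Lambda_\xi$ and $L_\eta=L_\xi$. Next, suppose that $\eta_\nu\to\xi$ with $I(\eta_\nu)=K$ fixed. Then $C_K(\xi)=0$, and (i), applied at $\eta_1$, transfers the positive dependence to $\xi$. Thus $K\subseteq I(\xi)$.

(iii) By Carathéodory's theorem, and after passing to a subsequence, we may assume that all $y_\nu$ have the same support and that the corresponding gradients at $\xi_\nu$ are linearly independent. If the $y_\nu$ were unbounded, a limit of $y_\nu/|y_\nu|$ would give a positive dependence at $\xi$ on a nonempty part of this support. By (i) there would be one at $\xi_\nu$, too, a contradiction. So we may take for $y$ a limit point of the $y_\nu$. ∎

The second lemma is the construction of curved feasible paths from [12], carried out inside $\Lambda_\xi$.

**3.3 Lemma.** *Let $\xi$ be normal. Then $F'(\xi)L_\xi=\mathbb R^r$, and $T_\xi\cap P_\xi^\circ$ is nonempty and open in $T_\xi$. Near $\xi$, the set $\{\eta\in\Lambda_\xi\mid F(\eta)=0\}$ consists of the points*

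$$\xi+p+\varphi(p),\qquad p\in T_\xi\text{ small}, \tag{6}$$

*where $\varphi$ is a $C^1$ map into a complement of $T_\xi$ in $L_\xi$, with $\varphi(0)=0$ and $\varphi'(0)=0$. The point (6) lies in $Z$ if $p+\varphi(p)\in P_\xi$. In particular, each $p\in T_\xi\cap P_\xi^\circ$ is tangent to an arc in $Z$ starting at $\xi$.*

*Proof.* By the Lemma of Farkas, (3) implies $F'(\xi)P_\xi=\mathbb R^r$. Hence $F'(\xi)L_\xi=\mathbb R^r$. Adding a suitable element of $P_\xi$ to an element of $P_\xi^\circ$ gives an element of $T_\xi\cap P_\xi^\circ$.

The implicit function theorem yields (6). Feasibility follows from (4) for the active constraints and from continuity for the others. Finally, for $p\in T_\xi\cap P_\xi^\circ$ we have $tp+\varphi(tp)\in P_\xi^\circ$ for small $t>0$. ∎

*Proof of Theorem 3.1.* Let $\xi$ be normal. Choose a small $p\in T_\xi$ with $p+\varphi(p)\in P_\xi^\circ$. Near the corresponding point, the manifold (6) lies in $Z$. It has codimension $r$ in $\Lambda_\xi$, so the restriction of $\pi$ to it has rank at least $\dim\pi\Lambda_\xi-r$.

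A $C^1$ map of rank $k$ at some point has a $k$-dimensional submanifold in its image. Hence

$$\dim\pi\Lambda_\xi\le\dim S+r.$$

Now $\pi\xi\in\pi\Lambda_\xi$, and by Lemma 3.2(ii) at most $2^m$ different subspaces $\Lambda_\xi$ occur. ∎

With too few equations, the qualification fails on more than a few exceptional points.

**3.4 Corollary.** *Suppose that every hyperplane meets $S$ in a nowhere dense subset of $S$. Consider a formulation with $r<n-\dim S$. Then, outside a nowhere dense subset of $S$, all preimages in $Z$ are abnormal. If $Z$ is compact, every point of $S$ has an abnormal preimage. In this case (2) excludes no point of $S$, for any objective.*

*Proof.* The first assertion follows from Theorem 3.1. The abnormal points form a closed subset of $Z$: normalize $|z|=1$ and apply Lemma 3.2(iii). For compact $Z$ their image is therefore closed and dense in $S$. ∎

**3.5 Corollary.** *Let $H:\mathbb R^n\to\mathbb R^e$ be continuously differentiable, with $\operatorname{rk}H'=e$ on $S=\{x\mid H(x)=0\}$. If $S$ is compact and twisted, then $\rho(S)=e$.*

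Indeed, the given description is qualified, and $\dim S=n-e$.

A connected real analytic submanifold that lies in no hyperplane meets each hyperplane in a nowhere dense set, and so is twisted. Thus the product of $e$ unit circles in $\mathbb R^{2e}$ has $\rho=e$. It can be described with one equation, by

$$x_{2i-1}^2+x_{2i}^2\ge1\quad(i=1,\dots,e),\qquad |x|^2=e,$$

but every compact formulation with fewer than $e$ equations makes the optimality test vacuous.

Similarly, for $l>k$ the orthogonality constraints $X^TX=\mathbb 1$ on $X\in\mathbb R^{l\times k}$ have $\rho=k(k+1)/2$. This manifold is connected, and its convex hull is the unit ball of the spectral norm.

## 4 Inequality constraints

We now consider nonempty compact sets

$$S=\{x\in\mathbb R^n\mid H(x)=0,\ G(x)\ge0\}, \tag{7}$$

with continuously differentiable $H:\mathbb R^n\to\mathbb R^e$ and $G:\mathbb R^n\to\mathbb R^q$. The condition of Mangasarian & Fromovitz [11] at $x\in S$ reads

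$$y^TG'(x)+z^TH'(x)=0,\quad y\ge0,\quad y^TG(x)=0\quad\Longrightarrow\quad(y,z)=0. \tag{8}$$

**4.1 Theorem. (All inequalities together cost at most one equation)**
*If (8) holds at every point of $S$, then $\rho(S)\le e+1$. If $S$ is also twisted, then $\rho(S)\in\{e,e+1\}$.*

*Proof.* By (8), $H'$ has rank $e$ on $S$. So $\dim S\le n-e$, and Theorem 3.1 gives the lower bound.

For the upper bound we construct a compact box $W$ and functions

$$\hat G_i(x,w)=c_i(x,w)-\psi(x,w),$$

where the $c_i$ have locally Lipschitz gradients and $\psi$ is a $C^1$ function independent of $i$. They will have two properties.

(a) The set defined by $H(x)=0$, $\hat G(x,w)\ge0$, $w\in W$ projects onto $S$.

(b) On this set, (8) holds with $\hat G$ and $\partial_x\hat G$ in place of $G$ and $G'$.

This suffices. For large $\lambda$, each $c_i+\lambda|(x,w)|^2$ is convex on a bounded open box containing $S\times W$. By (a), the system

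$$c_i+\lambda|(x,w)|^2-t\ge0,\quad w\in W,\qquad t-\psi-\lambda|(x,w)|^2=0,\quad H(x)=0$$

is a compact formulation of $S$ with $e+1$ equations. In (3), let $y_i$ be the multipliers of the first group of constraints, and $z_0,z$ those of the equations. The $t$-component gives $z_0=\sum y_i$. The $x$-component then reads $y^T\partial_x\hat G+z^TH'=0$. By (b), $y=0$ and $z=0$, and hence $z_0=0$.

If $G'$ is locally Lipschitz, we can take $\hat G=G$ and $\psi=0$. In general, choose a compact box $B\supseteq S$, the map $\sigma$ of Theorem 2.3, and a compact box $V\supseteq\sigma(B)$. Applying that theorem to the coordinate functions gives a map $\chi$ with Lipschitz derivative such that

$$\chi(\sigma(x))=x,\qquad\chi'(\sigma(x))=0\qquad(x\in B).$$

Given $\varepsilon>0$, write $G_i$ as a polynomial plus a remainder $R_i$ with $|R_i|,|R_i'|\le\varepsilon$ on $B$. Let $R_i=a_i\circ\sigma$ on $B$, as in Theorem 2.3. By composing $a_i$ with a smooth function that is the identity on $[-\varepsilon,\varepsilon]$ and bounded by $2\varepsilon$, we may assume $|a_i|\le2\varepsilon$.

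Let $w=(v,\beta_1,\dots,\beta_q)$ and $W=V\times[-\varepsilon,\varepsilon]^{nq}$, and put

$$\Delta_i(x,w)=a_i(v)+\beta_i^T\big(x-\chi(v)\big)-R_i(x).$$

Each $\Delta_i$ vanishes, together with all its first derivatives, on the compact set

$$\Gamma=\{(x,\sigma(x),R_1'(x)^T,\dots,R_q'(x)^T)\mid x\in B\}\subseteq B\times W.$$

Let $\Delta_0\ge0$ be a smooth function with zero set $\Gamma$, scaled so that $\Delta_0,|\Delta_0'|\le\varepsilon$ on $B\times W$. With $\Delta=(\Delta_0,\dots,\Delta_q)$, define

$$\psi=|\Delta|,\qquad c_i=G_i+\Delta_i .$$

The remainder $R_i$ cancels in $c_i$, so $c_i$ has a locally Lipschitz gradient. Off $\Gamma$, the function $\psi$ is $C^1$ with $|\psi'|\le|\Delta'|$. Since $\Delta$ and $\Delta'$ vanish on $\Gamma$, it is $C^1$ everywhere.

We have $\hat G_i=G_i+\Delta_i-|\Delta|\le G_i$, with equality on $\Gamma$. This proves (a).

On $B\times W$, both $\Delta$ and $\partial_x\Delta$ are $O(\varepsilon)$, because $\chi$ and $V$ do not depend on $\varepsilon$. Hence $\hat G-G$ and $\partial_x\hat G-G'$ are uniformly $O(\varepsilon)$. If (b) failed for a sequence $\varepsilon\to0$, normalizing the multipliers and passing to a limit in the compact set $S$ would contradict (8). So (b) holds for small $\varepsilon$. ∎

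Whether the extra equation is needed depends on the curvature of the faces $S_i=\{x\in S\mid G_i(x)=0\}$. For twice differentiable data, $x\in S_i$ and $z\in\mathbb R^e$, let $Q_i(x,z)$ be the Hessian of $G_i+z^TH$ at $x$, restricted to $\ker G_i'(x)\cap\ker H'(x)$.

**4.2 Theorem. (Hessian test)**
*Let $G$ and $H$ in (7) be twice continuously differentiable. Suppose that, at every point of $S$, the gradients of the equations and of the active inequalities are linearly independent.*

*(i) If for every $i$ and every $x\in S_i$ some $Q_i(x,z)$ is positive definite, then $\rho(S)\le e$.*

*(ii) If for some $i$ and some $s\in S_i$ no $Q_i(s,z)$ is positive semidefinite, and every neighborhood of $s$ in $S_i$ is twisted, then $\rho(S)=e+1$.*

*Proof.* (i) Choose a compact box $B$ with $S$ in its interior, and a bounded open box $U\supset B$. Given $s\in S_i$, take $z$ with $Q_i(s,z)$ positive definite. For large $\mu$, the function

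$$\Psi=G_i+z^TH+\mu\big(G_i^2+|H|^2\big)$$

has a positive definite Hessian at $s$. Choose $\delta>0$ such that this remains true, and $1+\mu G_i>0$, for $|x-s|\le2\delta$. For large $\lambda$,

$$C_{i,s}(x)=\Psi(x)+\lambda\max\big(0,|x-s|^2-\delta^2\big)^3$$

is convex on $U$, and positive at the points of $U$ with $|x-s|\ge2\delta$.

Thus $C_{i,s}\ge0$ on $S$. Where it vanishes on $S$, we have $G_i=0$ and $C_{i,s}'=G_i'+z^TH'$. Also, if $H(x)=0$ and $|x-s|<\delta$, then $C_{i,s}(x)\ge0$ implies $G_i(x)\ge0$.

Cover each $S_i$ by finitely many of these balls of radius $\delta$. The corresponding constraints, with $H=0$ and $x\in B$, describe $S$ within an open neighborhood of $S$. The zeros of $H$ in $B$ outside this neighborhood form a compact set. Exclude them by finitely many open balls whose closures miss $S$. This adds concave constraints that are inactive on $S$. The result is a compact formulation with $e$ equations, and it satisfies (3) by (8).

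(ii) Since $S$ is twisted, Theorem 4.1 leaves only a qualified formulation with $r=e$ to be excluded. Assume that there is one.

Only finitely many proper subspaces $\pi\Lambda_\xi$ occur, and the points at which $G_i$ is the only active inequality are open and dense in $S_i$. Hence each neighborhood of $s$ contains a nonempty open subset $D$ of $S_i$ that consists of such points and avoids these subspaces. The set $D$ is a $C^2$ manifold.

Let $\xi=(x,w)\in Z$ with $x\in D$. Then $\pi L_\xi=\mathbb R^n$. By Lemma 3.3, $T_\xi$ is spanned by tangents of arcs in $Z$, so $H'(x)\pi T_\xi=0$. Comparing codimensions in $L_\xi$ gives

$$L_\xi\cap\ker F'(\xi)=L_\xi\cap\ker\big(H'(x)\pi\big). \tag{9}$$

*Step 1. If $\pi h=0$ and $C'_{J(\xi)}(\xi)h=0$, then $\xi+th\in Z$ for small $|t|$.*

By (9), $h\in T_\xi$. Also by (9), the set $\{\eta\in\Lambda_\xi\mid H(\pi\eta)=0\}$ has a local representation (6), with a map $\tilde\varphi$ into the same complement in place of $\varphi$. This set is invariant under translation along $h$, so $\tilde\varphi(p+th)=\tilde\varphi(p)$ for small $p$ and $t$. Whenever $p+\varphi(p)\in P_\xi$, the point (6) is feasible, and therefore $\varphi(p)=\tilde\varphi(p)$.

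Fix $p_0\in T_\xi\cap P_\xi^\circ$ and a small interval around $t=0$. For small $\tau>0$, consider the set of $t$ in this interval with

$$\varphi(th+\tau p_0)=\tilde\varphi(\tau p_0).$$

It is closed, and it contains $0$ because $\tau p_0+\varphi(\tau p_0)\in P_\xi^\circ$. It is also open, because $th+\tau p_0+\tilde\varphi(\tau p_0)$ lies in $P_\xi^\circ$, which is open in $L_\xi$. So it is the whole interval. Letting $\tau\to0$ gives $\varphi(th)=0$. Since $th\in P_\xi$, Lemma 3.3 gives $\xi+th\in Z$.

*Step 2. On some nonempty open $D_0\subseteq D$ there is a continuous function $\omega$ such that the points $(x,\omega(x))$ lie in $Z$ and have a constant active set $J$.*

For $x\in D$, choose $\xi=(x,w)\in Z$ with $|w|$ maximal. By Step 1, $\partial_wC_{J(\xi)}(\xi)$ has full column rank. So $\xi$ solves a subsystem $C_K=0$ for which $\partial_wC_K(\xi)$ is square and nonsingular. By the implicit function theorem, all such solutions lie on countably many graphs of continuous functions $\omega$ over closed balls in $\mathbb R^n$. (If there are no variables $w$, this is trivial.)

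The sets $\{x\in D\mid(x,\omega(x))\in Z\}$ are closed in $D$ and cover $D$. By Baire's theorem, one of them has interior points. Near an interior point with the fewest active constraints, the active set is constant.

*Step 3. For each $x\in D_0$, some $Q_i(x,z)$ is positive semidefinite.*

The point $\xi=(x,\omega(x))$ minimizes $G_i\circ\pi$ on $Z$. By Lemma 3.3, $G_i'(x)\pi$ is nonnegative on $T_\xi\cap P_\xi^\circ$, and hence on its closure $P_\xi\cap\ker F'(\xi)$. The Lemma of Farkas gives

$$G_i'(x)\pi=y^TC'(\xi)+u^TF'(\xi),\qquad y\text{ admissible}. \tag{10}$$

By (9), there is $z\in\mathbb R^e$ with

$$u^TF'(\xi)=-z^TH'(x)\pi\quad\text{on }L_\xi. \tag{11}$$

Let $\tilde x\in D_0$ and $\tilde\xi=(\tilde x,\omega(\tilde x))$. Since $C_J(\tilde\xi)=0$, Lemma 3.2(i) gives $\tilde\xi-\xi\in L_\xi$. From (10), (11) and (5),

$$\big(G_i'(x)+z^TH'(x)\big)(\tilde x-x)=y^TC'(\xi)(\tilde\xi-\xi)\le0 .$$

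The function $G_i+z^TH$ vanishes on $D_0$. Its second order Taylor expansion along curves in $D_0$ now shows that $Q_i(x,z)$ is positive semidefinite.

*Step 4. Passage to the limit.*

The preceding steps give a sequence of such points $x\to s$. Along a subsequence, the points $\xi$ converge in $Z$ and $L_\xi=L$ is constant.

The vectors $u$ are bounded. Otherwise, dividing (10) by $|u|$ and using Lemma 3.2(iii) would show that the limit point is abnormal. Since $\pi L=\mathbb R^n$ and $\operatorname{rk}H'(s)=e$, the vectors $z$ are bounded by (11). By linear independence, the spaces $\ker G_i'(x)\cap\ker H'(x)$ converge to the corresponding space at $s$. So $Q_i(s,z)$ is positive semidefinite for a limit point $z$, contrary to the assumption. ∎

For example, the disc $x_1^2+x_2^2\le1$ on the saddle surface $x_3=x_1x_2$ has $\rho=2$. Its boundary is a nonplanar analytic curve, with tangent $(0,1,1)$ at $(1,0,0)$. On this vector the form $Q$ has the value $-2$ for every $z$.

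Likewise, the product of $e$ circles and one disc has $\rho=e+1$. Thus both bounds in Theorem 4.1 are attained for every $e$; for $e=0$ the lower one is attained by a box. The test leaves open the borderline cases in which only semidefiniteness can be achieved, or in which the relevant face is not twisted.

## 5 The cost of one degenerate point

Theorem 4.1 needs (8) at every point. To see what a single failure can cost, we prove a second lower bound, which also applies to sets of full dimension. The *tangent cone* of $S$ at $s$ consists of all limits of $(x_\nu-s)/t_\nu$ with $x_\nu\in S$ and $t_\nu\downarrow0$.

**5.1 Theorem. (Local lower bound)**
*Suppose that $S$ has a qualified formulation with $r$ equations. Let $s$ be a nonisolated point of $S$ whose tangent cone spans a space of dimension $k$. Then there is an affine subspace $E\ni s$ of dimension at most $k+r$ such that $s$ is not isolated in $S\cap E$.*

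The candidates for $E$ are the subspaces $\pi\Lambda_\xi$ with $\pi\xi=s$. The difficulty is that $Z$ need not lie in $\Lambda_\xi$ near $\xi$, as the concave cusp $|x|\le w^2$ shows. The next lemma deals with this.

**5.2 Lemma.** *In a qualified formulation, let $\Phi\subseteq Z$ be closed. Suppose that each $\xi\in\Phi$ has a neighborhood in $Z\cap\Lambda_\xi$ that is contained in $\Phi$. Then $\Phi$ is open in $Z$.*

*Proof.* Let $Y$ be the closure of $Z\setminus\Phi$, and suppose that $Y\cap\Phi\ne\emptyset$. Choose $\xi\in Y\cap\Phi$ with $|I(\xi)|$ minimal, and translate it to $0$. Write $I,J,L$ for $I(0),J(0),L_0$, and put $a_i=C_i'(0)$.

Near $0$, the set $Z\cap L$ lies in $\Phi$. Since $0\in Y$, it follows that $L\ne\mathbb R^N$, so $I\ne\emptyset$. By minimality and Lemma 3.2(ii), all $\eta\in Y\cap\Phi$ near $0$ have $I(\eta)=I$. Therefore

$$C_I(\eta)=0\quad\text{and}\quad\eta\in L\qquad\text{for }\eta\in Y\cap\Phi\text{ near }0. \tag{12}$$

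Because of the positive dependence on $I$, the function

$$\gamma(\eta)=\max_{i\in I}(-a_i\eta)$$

is nonnegative and vanishes exactly on $L$.

We claim that there is a constant $c>0$ with the following property. From every $\eta\in Z\setminus L$ near $0$ there starts an arc in $Z$, with tangent of norm at most $c$, along which $\gamma$ has initial slope at most $-1$.

To prove this, let

$$K=\{i\in I\mid C_i(\eta)=0\ \text{ or }\ -a_i\eta=\gamma(\eta)\}.$$

By (5), $a_i\eta\le0$ for all $i\in K$. Apply Theorem 2.2 to these $a_i$, obtaining a set $K_0$ and a vector $d_K$. The positive dependence forces $a_i\eta=0$ on $K_0$. So $K_0$ contains no index attaining $\gamma(\eta)>0$, and hence $C_{K_0}(\eta)=0$. By Lemma 3.2(i), $C_i'(\eta)$ is a positive multiple of $a_i$ for $i\in K_0$.

Adding an element of $L$ to $d_K$ does not change $a_id_K$ for $i\in I$. By Lemma 3.3 we can do this so that also $F'(0)d_K=0$ and $a_id_K\ge1$ for $i\in J\setminus I$. Fix one such vector for each of the finitely many sets $K$.

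Since $F'(0)L=\mathbb R^r$, there is a vector $d\in d_K+L$ with $F'(\eta)d=0$ and $d-d_K\to0$ as $\eta\to0$. For $\eta$ near $0$ we then have

$$C_i'(\eta)d=0\quad(i\in K_0),\qquad C_i'(\eta)d>0\quad(i\in J(\eta)\setminus K_0).$$

The gradients at $\eta$ have a positive dependence on $K_0$, so these relations give $I(\eta)=K_0$ and $d\in T_\eta\cap P_\eta^\circ$. Lemma 3.3 provides an arc in $Z$ with tangent $d$. Every index attaining $\gamma(\eta)$ has $a_id\ge1$. This proves the claim.

We finish with the penalty argument of Ekeland [5]. Let $\eta_0\in Z\setminus\Phi$ tend to $0$. Then $\eta_0\notin L$, so $\gamma(\eta_0)>0$. Let $\eta_1$ minimize

$$\gamma(\eta)+\frac{|\eta-\eta_0|}{2c}$$

on the compact set $Y$. Comparison with $\eta_0$ gives $|\eta_1-\eta_0|\le2c\,\gamma(\eta_0)$, and in particular $\eta_1\to0$.

If $\eta_1\notin\Phi$, then $\eta_1\notin L$. The arc from the claim would initially stay in $Z\setminus\Phi$ and decrease the minimized function. Thus $\eta_1\in Y\cap\Phi$, and (12) applies to it. By continuous differentiability, for $i\in I$,

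$$0\le C_i(\eta_0)-C_i(\eta_1)=a_i\eta_0+o(|\eta_0-\eta_1|).$$

Hence $\gamma(\eta_0)=o(\gamma(\eta_0))$, a contradiction. ∎

*Proof of Theorem 5.1.* Let $\Phi=\{\xi\in Z\mid\pi\xi=s\}$. For $\xi\in\Phi$, Lemma 3.3 shows that $\pi T_\xi$ lies in the span of the tangent cone, and that $T_\xi$ has codimension $r$ in $L_\xi$. So $\dim\pi\Lambda_\xi\le k+r$.

Suppose that $s$ is isolated in each of the sets $S\cap\pi\Lambda_\xi$. Then $\Phi$ satisfies the hypothesis of Lemma 5.2. Thus $Z\setminus\Phi$ is compact, and so is its image $S\setminus\{s\}$. This contradicts the assumption that $s$ is not isolated. ∎

**5.3 Corollary.** *For $n\ge2$, let*

$$S=\Big\{x\in\mathbb R^n\ \Big|\ 0\le x_1\le1,\quad\sum_{j=2}^n\big(x_j-x_1^j\big)^2\le x_1^{2n+2}\Big\}.$$

*The active gradients are linearly independent at every point of $S$ except the origin, but $\rho(S)=n-1$.*

*Proof.* If the nonlinear constraint is active and $x_1>0$, its derivative with respect to $(x_2,\dots,x_n)$ is nonzero. This gives the linear independence.

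On $S$ we have $x_j=x_1^j+O(x_1^{n+1})$. So the tangent cone at $0$ is a ray. Moreover, if $b_j$ is the first nonzero entry of a vector $b$, then $b^Tx=b_jx_1^j(1+o(1))\ne0$ for small nonzero $x\in S$. Hence $0$ is isolated in the intersection of $S$ with every hyperplane through $0$. Theorem 5.1 gives $1+r\ge n$.

Conversely, polar coordinates give a smooth map $\beta=(\beta_2,\dots,\beta_n)$ from a compact box onto the closed unit ball of $\mathbb R^{n-1}$. The $n-1$ equations

$$x_j=x_1^j+x_1^{n+1}\beta_j(w)\qquad(j=2,\dots,n),$$

with bounds on $x_1$ and $w$, form a compact formulation of $S$. The $x_j$-component of (3) gives $z_j=0$, so it is qualified. ∎

Replacing the bound $x_1\ge0$ by $x_1\ge\varepsilon$, with $0<\varepsilon<1$, gives a set with $\rho\le1$ by Theorem 4.1. The whole increase is due to the tip.

This example is within one of the worst case for polynomial constraints. By the uniformization theorem [4, Theorem 0.1], a compact semialgebraic set $S$ is the image of a compact manifold under an analytic map. Hence it is the image, under a smooth map $\beta$, of finitely many disjoint cubes placed in a row. Their union is defined by bounds and by concave constraints $(w_1-a)(w_1-b)\ge0$ that exclude the gaps. Adding the equations $x=\beta(w)$ gives a qualified formulation, so $\rho(S)\le n$. We do not know whether the value $n$ occurs.
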